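# The edge of stability halves the learning exponent: deep ReLU classifiers with trainable temperature near a regular teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** MacDonald, Valmadre and Lucey proposed that progressive sharpening is driven by growth of the input-output Jacobian, and that the edge of stability restrains this growth without necessarily stopping it. We prove both proposals, with rates, for ReLU classifiers of any depth in a teacher–student setting. The network has first-layer biases only and a trainable log-temperature. It is trained on the population loss, for a class of bounded costs that includes the square cost. The teacher has the same architecture, is in general position, and is locally identifiable from its decision boundary. Training starts at low temperature near a large multiple of the teacher.

Under gradient flow the loss has order $1/\tau$ and the sharpness diverges. We run gradient descent from the same initialisation, at any sufficiently small constant learning rate, with a random perturbation bounded by an arbitrarily high power of the loss. With high probability it reaches the edge of stability and remains there. Its loss then has order $t^{-1/2}$ and its Jacobian has order $t^{1/2}$, with constants independent of the learning rate. Nothing is assumed about the trajectory.

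## 1 Introduction

When a deep network is trained by gradient descent with learning rate $\eta$, the largest eigenvalue of the loss Hessian, called the *sharpness*, typically rises to about $2/\eta$ and then stops rising [4]. The first phase is *progressive sharpening* and the second is the *edge of stability*.

MacDonald, Valmadre and Lucey [17] explain the first phase through the input-output Jacobian. Nearby inputs with different labels can be fitted only with a large Jacobian, and their ansatz is that a large Jacobian makes the loss sharp. They expect the second phase to push back on the Jacobian, though not necessarily to cap it. They leave open the problem of relating the two quantities rigorously throughout training.

This account raises a question when classes touch. The loss can then tend to zero only if the Jacobian tends to infinity, while stability keeps the sharpness bounded. Does learning continue, and at what rate? We answer this for the teacher–student problem of Section 3, which has a trainable temperature, a bounded cost and an initialisation near the teacher. Within that setting, our contributions are the following.

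1. In Section 4 we show that the loss and its first two derivatives are governed by one even, convex function defined by the decision boundary. This turns the ansatz of [17] into a two-sided estimate: the sharpness is comparable to the Jacobian norm divided by the squared weight norm.
2. In Section 5 we prove unbounded progressive sharpening for gradient flow. At time $\tau$ the loss has order $1/\tau$ and the sharpness has order $\tau/\log\tau$.
3. In Section 6 we prove our main result, which follows slightly perturbed gradient descent through both phases for all time. At the edge of stability the loss has order $t^{-1/2}$. Reducing the learning rate postpones this phase, but it does not recover the exponent of gradient flow, and our constants do not depend on it.

## 2 Related work

**Sharpness and Jacobians:** Ma and Ying [16] and Loukas, Poiitis and Jegelka [14] bound input derivatives by parameter derivatives through the first layer. The account in [17] passes through the Gauss–Newton matrix and assumes that it determines the top of the Hessian spectrum. We estimate the Hessian itself, from both sides.

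**Edge of stability:** Damian, Nichani and Lee [6] derive self-stabilisation under assumptions along a reference trajectory, and [5, 18] give continuous-time models of it. Sharpness reduction near a manifold of minimisers is proved for normalised gradient descent in [2], and for scale-invariant losses with weight decay in [15]. Drift along period-two orbits is analysed in [22, 8], and a minimal ReLU classifier in [19]. Litman [12] shows that curvature averaged along steps is forced towards $2/\eta$. Our function $\Psi$ is a relative of his functional of consecutive iterates. For logistic regression on data with a margin, the oscillatory phase ends in finite time [23]. In our problem there is neither a margin nor a minimiser, and the oscillation never ends.

**Learning curves:** Power laws produced by a shrinking layer around the decision boundary are derived in [13, 10] for linear softmax models. Bordelon, Atanasov and Pehlevan [3] find that a growing tangent kernel can improve the exponent of gradient flow. We know of no earlier theorem determining the exponent of gradient descent at the edge of stability in a ReLU network of arbitrary depth.

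**Tools:** We use the conservation laws of homogeneous networks [7] and their violation by discrete steps [11]. The idea that growing weights tune the effective learning rate comes from [1, 24], which concern normalised parameterisations. Our networks are not normalised, and we must prove that this growth does not unbalance their neurons. Our escape argument adapts the coupling and "improve or localise" arguments of Jin et al. [9] from saddle points to period-two orbits.

## 3 Background and paper outline

### 3.1 The model

Inputs $x\in\mathbb R^d$ have a compactly supported Lipschitz density $\rho$. With $\sigma$ the ReLU, set
$$g(x;\theta)=W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1\bar x)\big),\qquad \bar x=(x,1),$$
where layer $l$ has width $d_l$ and $d_L=1$. We also train a log-temperature $v$, as in [20]. The parameters are $w=(\theta,v)$, the logit is $z=e^vg$, and the model is $f=\tanh z$. The labels are $y(x)=\operatorname{sign}g(x;\theta^*)$, and the loss is
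$$\ell(w)=\mathbb E\,c(yz).$$

**Definition 3.1.** A cost $c\in C^3(\mathbb R)$ is **admissible** if $c'<0$, $c(+\infty)=0$, the derivatives $c',c'',c'''$ decay exponentially at $\pm\infty$, and
$$\chi_\infty:=\int_{\mathbb R}r\,c'(r)\,dr>0 .$$

The square cost $\frac12(f-y)^2$, for which $c(r)=\frac12(1-\tanh r)^2$, is admissible. So is the generalised cross-entropy $(1-p^s)/s$ of [25], where $p=(1+\tanh r)/2$ and $0<s<1$. In both cases $|c'(r)|<|c'(-r)|$ for $r>0$. Cross-entropy itself is not admissible.

The Jacobian norm $J(w)$ is the essential supremum of $\|\nabla_xf\|$ under $\rho$. The sharpness is
$$\lambda(w)=\limsup_{w',w''\to w}\frac{\langle\nabla\ell(w')-\nabla\ell(w''),\,w'-w''\rangle}{\|w'-w''\|^2},$$
which is the top Hessian eigenvalue wherever $\ell$ is $C^2$. Similarly, $\nabla^2\ell=M+O(\epsilon)$ at a point means that for all $w',w''$ near enough to it,
$$\nabla\ell(w')-\nabla\ell(w'')=(M+E)(w'-w'')\quad\text{for some }E=O(\epsilon).$$

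### 3.2 Rescalings and regular tasks

We index the weights by the edges $e$ of the network. Products, powers and exponentials of vectors are entrywise. A function $\pi$ on the neurons that vanishes on the inputs defines a vector $a_e=\pi(\operatorname{head}e)-\pi(\operatorname{tail}e)$. Let $A$ be the space of these vectors, and put $\alpha(a)=\pi(\text{output})$. Then
$$g(x;\theta e^a)=e^{\alpha(a)}g(x;\theta),\qquad a\in A. \tag{1}$$
The all-ones vector lies in $A$, with $\alpha=L$. Put $N=A^\perp$, and write $\Pi_A,\Pi_N$ for the orthogonal projections.

A **cut** is the set of edges entering a nonempty set of non-input neurons that is closed under taking successors. Each layer is a cut. The indicators of cuts lie in $A$, have $\alpha=1$, and span $A$. We write $\theta_\nu$ for the restriction of $\theta$ to a cut $\nu$. Differentiating (1) gives
$$\sum_{e\in\nu}\theta_e\,\partial_e\ell=\partial_v\ell. \tag{2}$$

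Let $z_j$ be the pre-activation of hidden neuron $j$. A *pattern* $\omega$ is a set of hidden neurons. Keeping those neurons switched on and the others off gives functions $z_j^\omega$ and $g^\omega$ that are affine in $x$. The pattern is *compatible* with $x$ if it contains every $j$ with $z_j(x)>0$ and no $j$ with $z_j(x)<0$.

On the decision boundary $\Gamma=\{g(\cdot;\theta^*)=0\}\cap\operatorname{supp}\rho$, define
$$d\mu=\frac{\rho\,d\mathcal H^{d-1}}{\|\nabla_xg(\cdot;\theta^*)\|},\qquad \psi(x)=\theta^*\,\nabla_\theta g(x;\theta^*).$$

**Definition 3.2.** The task $(\rho,\theta^*)$ is **regular** if:

1. No entry of $\theta^*$ is zero.
2. At $\theta^*$, for each $x\in\operatorname{supp}\rho$ and each compatible $\omega$, those among the functions $z^\omega_j,g^\omega$ that vanish at $x$ have linearly independent gradients.
3. We have $\mu(\Gamma)>0$, and $\langle\delta,\psi\rangle=0$ holds $\mu$-almost everywhere only for $\delta\in A$.

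By the second condition, no $z_j$ vanishes at $\mu$-almost any point of $\Gamma$. Thus $\mu$ and $\psi$ are well defined, and $\psi\in N$ by (1). The third condition says that only rescalings fix the boundary to first order. Conditions of this kind are familiar from work on identifiability [21], and they can be met at every depth.

**Proposition 3.3.** *Let $L\ge2$, $d\ge d_1$, and $d_l\ge6d_{l+1}$ for $1\le l<L$. There is a nonempty open set of teachers, each of which is regular for some density.*

### 3.3 Training

From now on the cost is admissible and the task is regular. We write $P\asymp Q$ if $P/Q$ lies between two positive constants that depend only on the cost and the task. We initialise at any point satisfying
$$\gamma:=e^{v_0}R^L\ge R^2,\qquad \|\theta_0/R-\theta^*\|\le1/\gamma \tag{3}$$
for a large number $R$. This set has nonempty interior and does not depend on the learning rate.

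Fix any $q\ge3$. Perturbed gradient descent is
$$w_{t+1}=w_t-\eta\big(\nabla\ell(w_t)+\ell(w_t)^q\,\xi_t\big), \tag{4}$$
where the $\xi_t$ are independent and uniform on the unit ball. The perturbation is used only to leave unstable period-two orbits.

Section 4 describes the loss near the teacher, Section 5 treats gradient flow, and Section 6 treats (4). The proofs are in Appendix A.

## 4 General theory

At low temperature, only a thin layer around $\Gamma$ contributes to the loss. If the logit takes the value $r$ on the boundary, integrating across this layer gives
$$\varphi(r)=\int_r^\infty c+\int_{-r}^\infty c .$$
The function $\varphi$ is even and positive, its derivative is bounded, and $\varphi''(r)=-c'(r)-c'(-r)>0$. The even function $\chi(r)=\varphi(r)-r\varphi'(r)$ decreases on $[0,\infty)$ from $\varphi(0)$ to $-\chi_\infty$. For the square cost, $\varphi(r)=2\log(2\cosh r)-1$. Define
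$$\Phi(u)=\int_\Gamma\varphi(\langle u,\psi\rangle)\,d\mu,\qquad X(u)=\Phi(u)-\langle u,\nabla\Phi(u)\rangle=\int_\Gamma\chi(\langle u,\psi\rangle)\,d\mu .$$

Thus $\Phi$ is even, $\Phi\ge\Phi(0)>0$, $\nabla\Phi$ is bounded with values in $N$, and $\nabla^2\Phi$ is Lipschitz. By regularity, $\nabla^2\Phi$ is positive definite on $N$, and $\langle u,\nabla\Phi(u)\rangle\to\infty$ as $u\to\infty$ in $N$.

**Theorem 4.1.** *Write $\theta=\theta^*e^\zeta$, where $\zeta=a+\delta$ and $a\in A$. Define the gain $G=e^{v+\alpha(a)}$ and the offset $u=G\,\Pi_N\zeta$. As $G\to\infty$ with $G\delta$ bounded, $J/G$ stays between positive constants, and uniformly*
$$\ell=\frac{\Phi(u)}G+O(G^{-2}),\qquad \nabla_\zeta\ell=\nabla\Phi(u)+O(G^{-1}),\qquad \partial_v\ell=-\frac{X(u)}G+O(G^{-2}),$$
$$\nabla^2_{(\zeta,v)}\ell=\begin{pmatrix}G\,\nabla^2\Phi(u)+O(1)&O(1)\\O(1)&O(G^{-1})\end{pmatrix}.$$

If the weights are large and of comparable sizes, and $G$ is at least of order $\|\theta\|^2$, it follows that $\lambda$ has order $J/\|\theta\|^2$. The next lemma lets us control the sizes of individual weights through cuts, to which (2) applies.

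**Lemma 4.2.** *Let $n_0$ be the number of neurons.*

*(a) There is $C$ such that for every $\theta=\theta^*e^a$ with $a\in A$, each edge $e$ lies in a cut $\nu$ with $\|\theta_\nu\|/\|\theta\|\le C(|\theta_e|/\|\theta\|)^{1/n_0}$.*

*(b) For every cut $\nu$, we have $\psi_\nu\ne0$ almost everywhere with respect to $\mu$.*

To leading order, a gradient step acts on the offset by $u\mapsto u-H\nabla\Phi(u)$, with $H$ positive definite on $N$. This map has a Lyapunov function however large $H$ is.

**Lemma 4.3.** *(a) Put $\Psi_H(u)=\Phi(u)-\langle u,H^{-1}u\rangle$ and $u'=u-H\nabla\Phi(u)$. For every bounded subset of $N$ there is $C$ such that, whenever $u$ and $u'$ lie in it,*
$$\Psi_H(u')-\Psi_H(u)\ge C^{-1}\|u'+u\|^2 .$$

*(b) There is $K_0$ with the following property. If $h$ is a positive diagonal matrix with $h_e\ge K_0$ on some cut, and $\|h^{1/2}\nabla^2\Phi(u)h^{1/2}\|\le3$, then $X(u)\le-\chi_\infty\mu(\Gamma)/2$.*

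Part (a) drives the offset towards orbits $u\mapsto-u$. Part (b) says that a stable orbit of this kind lowers the gain whenever the gain is too large for the weights.

## 5 Progressive sharpening

**Theorem 5.1.** *There is $R_*$ such that, if (3) holds with $R\ge R_*$, the gradient flow $\dot w=-\nabla\ell(w)$ exists for all $\tau\ge0$ and satisfies*
$$\ell^{-1}\asymp J\asymp\gamma+\tau,\qquad \lambda\asymp J/\|\theta\|^2 .$$
*Moreover $\|\theta\|^2\sim2L\log\tau$, so $\lambda\asymp\tau/\log\tau$ for large $\tau$.*

**The cause of sharpening:** The theorem confirms the mechanism of [17] in our setting. Reducing the loss requires a growing Jacobian. The weights grow too slowly to compensate, because the flow conserves $\|\theta\|^2-2Lv$, so the sharpness diverges.

## 6 The edge of stability and the rate of learning

**Theorem 6.1.** *There is $R_*$, depending on the cost, the task and $q$, with the following property. Let (3) hold with $R\ge R_*$, and let $0<\eta\le R^2/\gamma$. With probability at least $1-1/R$, there is a finite time $T$ such that the iterates of (4) satisfy:*

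1. *For all $t$, we have $\ell_t^{-1}\asymp J_t$ and $\lambda_t\asymp J_t/\|\theta_t\|^2$.*
2. *For $t\le T$, we have $J_t\asymp\gamma+\eta t$, and $\lambda_t$ is within a constant factor of an increasing sequence.*
3. *For $t\ge T$, we have $\lambda_t\asymp1/\eta$ and $J_t^2\asymp J_T^2+t-T$. In particular, for all large $t$,*
$$\ell_t\asymp t^{-1/2},\qquad J_t\asymp t^{1/2},\qquad\|\theta_t\|^2\asymp\eta\,t^{1/2}.$$
4. *As $t\to\infty$, we have $\eta\lambda_t\le2+o(1)$ along a set of times of density one, and $\|\nabla\ell_{t+1}+\nabla\ell_t\|=o(\|\nabla\ell_t\|)$ along a set of positive lower density. Moreover,*
$$\|\theta_t\|^2\sim2\eta\sum_{s<t}\ell_s. \tag{5}$$

*The constants in $\asymp$ do not depend on $\eta$, $q$ or the initialisation.*

The restriction on $\eta$ says only that the initial sharpness is $O(1/\eta)$.

**The exponent:** Three time scales are involved. On the fastest, the decision boundary oscillates around that of the teacher. On the second, this oscillation adjusts the temperature and holds $J$ at order $\|\theta\|^2/\eta$. On the slowest, it inflates the weights according to (5). Together these give $\ell_t\sum_{s<t}\ell_s\asymp1$, from which the learning rate has cancelled.

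**Pressure on the Jacobian:** The restraint anticipated in [17] changes the growth of the Jacobian from linear to square-root. At equal and large flow time $\tau=\eta t$ we have $J\asymp\sqrt{\tau/\eta}$, so a much larger learning rate gives a smaller Jacobian. At an equal and large number of steps, the learning rate affects the Jacobian by at most a constant factor.

## 7 Discussion

Our results concern the late phase of training, and we do not show that a random initialisation reaches the set (3). They use population gradients, and regularity excludes redundant neurons. The exponents do not depend on the depth, the widths or the input dimension, but the constants do, and we have not made them explicit.

Three features of the model are needed by the proof. The trainable temperature lets the gain adjust separately from the weights. The absence of biases after the first layer lets all weights grow at one rate. Admissibility of the cost bounds the oscillation and lets it lower the gain. For cross-entropy $\varphi$ is quadratic, and we make no claim in that case. We also leave open whether Theorem 6.1 holds for typical initialisations without the perturbation.

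## 8 Conclusion

For deep ReLU classifiers with a trainable temperature and an admissible cost, started near a regular teacher, the Jacobian and the weight norm determine the order of the sharpness throughout training. Progressive sharpening follows. Perturbed gradient descent then remains at the edge of stability, where it learns with half the exponent of gradient flow.

## Appendix A. Proofs

### A.1 Proof of Proposition 3.3

Let the first $d$ columns of $W_1$ have rank $d_1$. For $l\ge2$, take $W_l$ near a matrix whose columns include three copies of each signed standard basis vector. After any two columns are deleted, every vector is a strictly positive combination of the remaining ones.

Consider the patterns $\omega$ that omit at most two neurons from each layer. Solving backwards from the output gives a point $x_\omega$ with pattern $\omega$, with no hidden pre-activation zero, and with $g(x_\omega)=0$. The affine map from $x$ to the pre-activations of any layer is onto. Hence $\nabla g^\omega\ne0$, and the $z_j^\omega$ in one layer are linearly independent.

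For each hidden layer write $g^\omega=\sum_j\beta_j^\omega z_j^\omega$, summing over its active neurons. Each $\beta^\omega_j$ is a nonzero polynomial in the later weights. Removing a proper algebraic set, we may assume that these coefficients and all weights are nonzero. Let $\rho$ be positive at each $x_\omega$ and supported in small balls around these points. The first two conditions of regularity then hold, and $\mu(\Gamma)>0$.

Suppose that $\langle\delta,\psi\rangle=0$ almost everywhere. Let a dot denote differentiation along $\theta^*e^{s\delta}$ at $s=0$. The affine function $\dot g^\omega$ vanishes on an open piece of $\{g^\omega=0\}$, so $\dot g^\omega=s_\omega g^\omega$ for a scalar $s_\omega$.

Let $\omega$ contain a whole hidden layer, and let $j\ne k$ belong to that layer. For all weights,
$$g^\omega-g^{\omega\setminus j}-g^{\omega\setminus k}+g^{\omega\setminus\{j,k\}}=0 .$$
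At $\theta^*$ these four functions span a space of dimension three, so this is their only linear relation up to scale. Differentiating shows that their four scalars agree. It follows that $s_\omega$ is the same for all our patterns.

Now choose one neuron from each hidden layer, and take the alternating sum of $g^\omega$ over the patterns that omit a subset of these neurons. This isolates the paths through all of them, one for each input coordinate. Therefore $\delta$ has the same sum along every path from an input to the output. The partial sums define a function $\pi$ on the neurons, so $\delta\in A$. ∎

### A.2 Proof of Theorem 4.1

Write $g_\delta$ and $z_{j,\delta}$ for the functions at $\theta^*e^\delta$, and $\psi_\delta=\nabla_\delta g_\delta$. By (1), $z=Gg_\delta$. On bounded sets of inputs, $g_\delta$ and $z_{j,\delta}$ are Lipschitz in $\delta$, so $yz=G|g_0|+O(1)$. Thus for some $\epsilon>0$, the values of $c,c',c'',c'''$ at $yz$ are $O(\Omega)$ even after multiplication by $1+z^2$, where $\Omega=e^{-\epsilon G|g_0|}$.

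*Thin sets.* There is $r>0$ with the following property. Let $x$ be within $r$ of $\operatorname{supp}\rho$, let $\|\delta\|\le r$, and let $\omega$ be compatible with $x$ at $\theta^*e^\delta$. Then any one or two of the functions $z_j^\omega,g^\omega$ that have modulus at most $r$ at $x$ have gradients with Gram determinant at least $r$. Otherwise a limit of counterexamples would contradict regularity.

Using these functions as linear coordinates, pattern by pattern, gives
$$\mathbb E\,\Omega=O(1/G),\qquad \mathbb E\big[\Omega\,\mathbf 1\{|z_{j,\delta}|\le s\}\big]=O(s/G)\quad(s>0). \tag{6}$$
Here we use $\Omega=O(e^{-\epsilon G|g_\delta|})$, which is $O(1/G)$ where $|g_\delta|>r$. In particular, almost surely no hidden pre-activation vanishes, so $\ell$ is $C^1$ and can be differentiated under the expectation.

*Integration across the layer.* Let $k(r)$ be one of $c(r),c'(r),rc'(r),c''(r)$. Let $i\in\{0,1\}$, and let $P$ be a monomial. We claim that
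$$G\,\mathbb E\big[k(yz)\,y^iP(\psi_\delta)\big]=\int_\Gamma P(\psi)\int_{\mathbb R}k\big((s+\langle u,\psi\rangle)\operatorname{sign}s\big)(\operatorname{sign}s)^i\,ds\,d\mu+O(1/G). \tag{7}$$

Unless some $|z_{j,0}|\le C/G$, the patterns at $0$ and $\delta$ agree. In that case $z=Gg_0+\langle G\delta,\psi_0\rangle+O(1/G)$ and $\psi_\delta=\psi_0+O(1/G)$. By (6), making these substitutions everywhere costs $O(1/G)$.

Next split the integral over the polyhedral cells of the teacher's patterns. Cells that miss $\{|g_0|\le r\}\cap\operatorname{supp}\rho$ contribute exponentially little. On any other cell write
$$x=x'+\frac sG\,\frac{\nabla g^\omega}{\|\nabla g^\omega\|^2},\qquad g^\omega(x')=0,\qquad dx=\frac{ds\,d\mathcal H^{d-1}(x')}{G\|\nabla g^\omega\|}.$$
Evaluating $\rho$ and the affine function $\psi_0$ at $x'$ instead of $x$ changes them by $O(|s|/G)$. If exactly one of $x,x'$ lies in the cell, the segment between them meets a wall $\{z_j^\omega=0\}$ of the cell. By the Gram determinant bound, such points $x'\in\operatorname{supp}\rho$ have area $O(|s|/G)$. Integrating these errors against $e^{-\epsilon|s|}$ gives $O(1/G)$. Finally, $\langle G\delta,\psi\rangle=\langle u,\psi\rangle$ on $\Gamma$, because $\psi\in N$. This proves (7).

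For $(k,i)=(c,0),(c',1),(rc',0),(c'',0)$, the inner integral equals $\varphi,\varphi',-\chi,\varphi''$ respectively, evaluated at $\langle u,\psi\rangle$. The first three cases give the formulas for $\ell$, for $\nabla_\zeta\ell=G\,\mathbb E[c'(yz)y\psi_\delta]$, and for $\partial_v\ell=\mathbb E[c'(yz)yz]$.

*Second derivatives.* Fix $G$, and take $\delta',\delta''$ near $\delta$. An input whose pattern changes along the segment between them has some $|z_{j,\delta'}|\le C\|\delta'-\delta''\|$. By (6), these inputs contribute $O(\|\delta'-\delta''\|)$ to the change in $\nabla_\zeta\ell$.

For all other inputs we differentiate the integrand along the segment, obtaining
$$G^2c''(yz)\,\psi_\delta\psi_\delta^T+G\,c'(yz)\,y\,\nabla_\delta^2g_\delta .$$
By dominated convergence, (6) and (7), its integral is $G\nabla^2\Phi(u)+O(1)$ when $\delta',\delta''$ are near enough to $\delta$.

The integrand of $\partial_v\ell$ is Lipschitz in $\delta$ with constant $O(G\Omega)$. Changing $v$ changes no pattern, and the $v$-derivatives of the two integrands are $O(G\Omega)$ and $O(\Omega)$. With (6), this gives the other three blocks.

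*The Jacobian.* We have $\nabla_xf=G\operatorname{sech}^2(z)\nabla_xg_\delta=O(G)$. Fix a point of $\Gamma$ where $\rho>0$ and no hidden pre-activation vanishes. There $z=O(1)$ and $\|\nabla_xg_\delta\|$ is bounded below, and $\nabla_xf$ is continuous nearby. This gives the matching lower bound. ∎

### A.3 Proofs of Lemmas 4.2 and 4.3

*Lemma 4.2(a).* Put $s_e=\max_{e'}a_{e'}-a_e\ge0$, so that $|\theta_e|/\|\theta\|\asymp e^{-s_e}$. Since $s\in A$, it comes from a function $\pi$ that vanishes on the inputs and is nondecreasing along edges. If $s_e=0$, take the layer containing $e$.

Otherwise, $[\pi(\operatorname{tail}e),\pi(\operatorname{head}e)]$ contains an open interval of length at least $s_e/n_0$ in which $\pi$ takes no value. The neurons above this interval form a set closed under successors. The corresponding cut contains $e$, and each of its edges $e'$ has $s_{e'}\ge s_e/n_0$. The bound follows.

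*Lemma 4.2(b).* Take $x\in\Gamma$ at which no hidden pre-activation vanishes. The entry $\psi_e$ is the product of $\theta_e^*$, the activation at the tail of $e$, and the derivative of $g$ with respect to the pre-activation at its head. The last factor is constant near $x$.

By (1), $\sum_{e\in\nu}\psi_e=g$ near $x$. Since $\nabla_xg\neq0$, some $\psi_e$ with $e\in\nu$ is not identically zero there. If the tail of $e$ is hidden, it must be active, so $\psi_e(x)\ne0$. If the tail is an input, the bias edge with the same head also lies in $\nu$, and its entry of $\psi(x)$ is nonzero. ∎

*Lemma 4.3(a).* Put $\tilde u=-u'$, so that $\tilde u+u=H\nabla\Phi(u)$. Since $\Psi_H$ is even,
$$\begin{aligned}\Psi_H(u')-\Psi_H(u)&=\Phi(\tilde u)-\Phi(u)-\langle\tilde u-u,H^{-1}(\tilde u+u)\rangle\\&=\Phi(\tilde u)-\Phi(u)-\langle\tilde u-u,\nabla\Phi(u)\rangle .\end{aligned}$$
Now use the strong convexity of $\Phi$ on balls in $N$.

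*Lemma 4.3(b).* Choose $r_0>0$ with $\chi(r_0)=-3\chi_\infty/4$, and put $\Gamma'=\{|\langle u,\psi\rangle|\le r_0\}$. If $X(u)>-\chi_\infty\mu(\Gamma)/2$, then
$$\mu(\Gamma')\ge\frac{\chi_\infty\,\mu(\Gamma)}{4\varphi(0)+3\chi_\infty}.$$
By Lemma 4.2(b), $\int_{\Gamma'}\|\psi_\nu\|^2d\mu$ then has a positive lower bound that is independent of $u$ and $\nu$. For the given cut, the trace of $h^{1/2}\nabla^2\Phi(u)h^{1/2}$ is at least this integral times $K_0\min_{|r|\le r_0}\varphi''(r)$. For large $K_0$, the norm therefore exceeds $3$. ∎

### A.4 Proof of Theorem 6.1

We construct a region that the iterates do not leave, and then read off the rates. Steps 1 to 5 hold for every realisation of the perturbations. We write $\Delta$ for the increment over one step.

**Step 0: coordinates.** For $\theta$ with the signs of $\theta^*$, let $a(\theta)$ minimise
$$\sum_e\big(\theta_e^{*2}e^{2a_e}-2\theta_e^2a_e\big)$$
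over $A$. This function is strictly convex and coercive. By the implicit function theorem, $a$ is a smooth function of $\Pi_A\theta^2$. Scaling $\theta$ by $s>0$ adds $\log s$ to every entry of $a$.

Put $\hat\theta=\theta^*e^a$. The first-order condition gives $\|\hat\theta_\nu\|=\|\theta_\nu\|$ for every cut, and hence $\|\hat\theta\|=\|\theta\|$. Define $\delta$, $G$ and $u$ from this $a$ as in Theorem 4.1, and set
$$h=\operatorname{diag}\Big(\frac{\eta G}{\hat\theta_e^2}\Big),\quad H=\Pi_Nh|_N,\quad \kappa=\frac{\eta G}{\|\theta\|^2},\quad b=\max_\nu\frac{\|\theta\|^2}{\|\theta_\nu\|^2},\quad Y=\kappa b .$$
On the cut of least norm we have $h_e\ge Y$. Let $\mathcal R$ be the region in which
$$\|\theta\|\ge\tfrac12\|\theta_0\|,\quad G\ge k_1\|\theta\|^2,\quad b\le b_1,\quad Y\le K_1,\quad \kappa\langle u,H^{-1}u\rangle\le U. \tag{8}$$
Let $\mathcal R'$ be the region obtained by relaxing each inequality by a factor of two.

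By (3), initially $G\asymp\gamma$ and $\kappa\asymp\eta\gamma/R^2\in[\eta,1]$, while $u$, $b$ and $Y$ are bounded by constants of the task. In particular $\eta\le1$. Take $K_1$ to be four times the larger of $K_0$ and this bound on $Y$. We then choose $b_1$ as in Step 5, then $k_1$ as in Step 3, and then $U$ as in Step 2. All of these depend only on the cost and the task, and $w_0\in\mathcal R$.

We choose $R_*$ last. Constants in $O(\cdot)$ may depend on the preceding constants and on $q$. Unless stated otherwise, $o(1)$ tends to zero uniformly as $R\to\infty$.

**Step 1: one-step estimates.** Let $w\in\mathcal R'$. Then $1/G=O(R^{-2})$ and $\eta=O(\kappa)$. By Lemma 4.2(a), the entries of $h$ and the eigenvalues of $H$ are within a constant factor of $\kappa$, and this factor depends only on the task and $b_1$. Thus $u=O(1)$ and $\Pi_N\zeta=O(1/G)$.

Applying the same lemma to $\theta^*e^{\Pi_A\zeta}$ shows that $\theta/\|\theta\|$ lies in a compact subset of its open orthant. The map $\zeta\mapsto\delta$ is smooth, is invariant under scaling of $\theta$, and vanishes on $A$. Hence $\delta=O(1/G)$, and Theorem 4.1 applies. In the original coordinates it gives
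$$\eta\nabla^2\ell=S+O(\eta/\|\theta\|),\qquad \ell^{-1}\asymp J\asymp G,\qquad\eta\lambda\asymp\kappa. \tag{9}$$
Here $S$ is $h^{1/2}\nabla^2\Phi(u)h^{1/2}$, conjugated by the signs of $\theta^*$ and extended by zero in the $v$ direction. The error in (9) is both $o(\kappa)$ and $O(G^{-1/2})$.

Put $p_e=\eta(\partial_e\ell)^2$, $p_\nu=\sum_{e\in\nu}p_e$ and $p=\sum_ep_e$. Theorem 4.1 and (2) give
$$\Delta\zeta=-\frac{h\nabla\Phi}G+O\Big(\frac\kappa{G^2}\Big),\qquad \Delta v=\frac{\eta X}G+O\Big(\frac\eta{G^2}\Big),\qquad p=\frac{\langle\nabla\Phi,H\nabla\Phi\rangle}G+O\Big(\frac\kappa{G^2}\Big), \tag{10}$$
$$\Delta\|\theta_\nu\|^2=2\Delta v+\eta p_\nu+O(\eta/G^2). \tag{11}$$
The perturbation is absorbed in these errors because $q\ge3$ and $\|\theta\|=O(\sqrt G)$.

The cuts span $A$, so (11) gives $\Delta(\Pi_A\theta^2)=O(\eta/G)$. Therefore $\Delta a=O(\eta/(G\|\theta\|^2))$, and
$$\Delta\log G,\ \ \Delta\log h_e,\ \ \Delta\log\kappa,\ \ \Delta\log Y\ =\ \Delta v+O\Big(\frac{\eta}{G\|\theta\|^2}\Big). \tag{12}$$
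Each of these increments is $O(\kappa/G)$. Consequently
$$\Delta u=-H\nabla\Phi+O(\kappa/G),\qquad \Delta\langle u,H^{-1}u\rangle=-2\langle u,\nabla\Phi\rangle+\langle\nabla\Phi,H\nabla\Phi\rangle+O(1/G). \tag{13}$$

Let $V=\langle u,H^{-1}u\rangle/G\ge0$, and note that $\eta V=O(1/G)$. Combining (10), (12) and (13) with $\Phi=X+\langle u,\nabla\Phi\rangle$ yields
$$2\ell=p+\frac{2\Delta v}\eta-\Delta V+O(G^{-2}). \tag{14}$$

**Step 2: the offset stays bounded.** Put $Q=\kappa\langle u,H^{-1}u\rangle$. By (12) and (13),
$$\Delta Q=\kappa\big(-2\langle u,\nabla\Phi\rangle+\langle\nabla\Phi,H\nabla\Phi\rangle+o(1)\big).$$
On $\mathcal R'$ we have $\kappa\le2K_1$, $Q\le C_1\|u\|^2$ and $\langle\nabla\Phi,H\nabla\Phi\rangle\le C_1$, where $C_1$ does not depend on $U$.

The quantity $\langle u,\nabla\Phi\rangle$ is nonnegative and tends to infinity with $u$. We can therefore choose $U\ge4K_1(C_1+1)$, exceeding the initial bound on $Q$, so that $\Delta Q<0$ whenever $Q\ge U/2$. Every step from $\mathcal R'$ then preserves the inequality $Q\le U$.

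The other quantities in (8) change by a factor $1+O(1/G)$ per step. Thus the $(\log G)^{20}$ iterates following any point of $\mathcal R$ lie in $\mathcal R'$.

Let $T_*$ be the first time outside $\mathcal R$. In Steps 3 to 6 we verify the other four inequalities of (8) up to and including $T_*$.

**Step 3: progressive sharpening.** We have $G\ell\ge\Phi(0)/2$. By (10), there is $k_0\le K_0/b_1$, depending only on the cost, the task and $b_1$, such that $\kappa\le k_0$ implies $p\le\ell/2$. In that case (12) and (14) show that
$$\log\kappa-\tfrac12\eta V\ \text{ and }\ \log G-\tfrac12\eta V\ \text{ increase by amounts in }[\eta\ell/4,\,2\eta\ell]. \tag{15}$$
Since $\eta V=o(1)$ and $\Delta\log\kappa=o(1)$, it follows that
$$\kappa_t\ge\tfrac12\min(\kappa_s,k_0)\qquad(s\le t). \tag{16}$$
Taking $s=0$ gives $\kappa_t\ge k_1\eta$ for a suitable constant $k_1$. This is the second inequality of (8).

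Let $T$ be the first time at which $\kappa\ge k_0$.

**Step 4: the cut norms are almost increasing.** Put $v_t^+=\max_{s\le t}v_s$, and define the nondecreasing sequences
$$M_\nu(t)=\|\theta_\nu(0)\|^2+2(v_t^+-v_0)+\eta\sum_{s<t}p_\nu(s),\qquad Z_t=\sum_\nu M_\nu(t).$$
Put $I=2\Delta v^++\eta p$ and $E=2(v^+-v)+\eta V\ge0$. By (14),
$$\eta\ell\le I-\Delta E. \tag{17}$$
Summing gives $\eta\sum_{s<t}\ell_s\le Z_t$. The errors in (11) therefore sum to $o(Z_t)$, so
$$\|\theta_\nu(t)\|^2=M_\nu(t)-2(v_t^+-v_t)+o(Z_t).$$

In particular, $1\le\|\theta_s\|^2\le2Z_t$ for $s\le t$. Also $\kappa\asymp\eta e^v\|\theta\|^{L-2}$, and $\kappa_s/\kappa_t=O(1)$ by (16). Hence $v_t^+-v_t=O(\log Z_t)$. Using $b\le2b_1$, we conclude that
$$\|\theta_\nu\|^2=(1+o(1))M_\nu,\qquad E=o(Z). \tag{18}$$
Summing over the layers gives the first inequality of (8).

**Step 5: the network stays balanced.** Let $n$ be the number of cuts, and put $B=\sum_\nu\log(Z/M_\nu)$. By (18),
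$$\log(b/2)\le B\le n\log(2nb).$$
Call a cut *light* if $M_\nu\le Z/(4n^2)$. Let $p'$ be the sum of $p_e$ over the edges that lie in no light cut.

By Lemma 4.2(a) and (18), each such edge has $\theta_e^2\ge\epsilon\|\theta\|^2$, where $\epsilon>0$ depends only on the task. Since $\nabla\Phi$ is globally bounded and $G\ell\ge\Phi(0)/2$,
$$p'\le C_2\kappa\ell\le2C_2K_1\ell/b,$$
where $C_2$ depends only on the cost and the task. We can therefore fix $b_*$, independent of $b_1$ and larger than the initial value of $b$, such that $b\ge b_*$ implies both that a light cut exists and that $2p'\le\ell$.

At such a time, $\Delta Z\le nI$ and $\sum_{\nu\text{ light}}\Delta M_\nu\ge I-\eta p'$. Since $0\le\Delta M_\nu\le M_\nu$, inequality (17) gives
$$\Delta B\le\frac{n\,\Delta Z}Z-\sum_\nu\frac{\Delta M_\nu}{2M_\nu}\le\frac{n^2}Z(2\eta p'-I)\le-\frac{n^2\Delta E}Z .$$

Consider a maximal interval on which $b\ge b_*$, beginning at time $s$. At that time $b\le2b_*$. Since $E\ge0$ and $Z$ is nondecreasing, summation by parts bounds every subsequent increase of $B$ over the interval by $n^2E_s/Z_s=o(1)$. Thus $B\le n\log(4nb_*)+1$ throughout. The third inequality of (8) follows with $b_1=6(4nb_*)^n$.

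**Step 6: self-stabilisation.** For $T\le t<T_*$ we have $\kappa_t\ge k_0/2$. Put $m=\lceil\log^2G_t\rceil$, and call the time $t$ *settled* if
$$\sum_{i=0}^{m-1}\|u_{t+i+1}+u_{t+i}\|\le m^{-2}.$$

*Most times are settled.* Over the $2m^7$ steps following $t$, the iterates lie in $\mathcal R'$, and $G$, $\kappa$ and $Y$ change by factors $1+o(1)$. By Lemma 4.3(a), (12) and (13), each of these steps satisfies
$$\Psi_{H_{s+1}}(u_{s+1})-\Psi_{H_s}(u_s)\ge C^{-1}\|u_{s+1}+u_s\|^2-O(1/G).$$
As $\Psi$ is bounded, the sum of $\|u_{s+1}+u_s\|^2$ over these steps is $O(1)$. By Cauchy–Schwarz, the terms attached to an unsettled time have a sum of squares at least $(2m)^{-5}$. Each term is attached to at most $2m$ times. Therefore
$$\text{at most }O(m^6)\text{ of the }m^7\text{ times starting from }t\text{ are unsettled.} \tag{19}$$

*Settled times are stable.* Put $\beta=(\log G_t)^{-1/2}$. Call $t$ *bad* if it is settled and $\|S_t\|\ge2+\beta$. We claim that, given the history up to $w_t$, this has probability at most $G_t^{-3}$.

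Suppose that $\|S_t\|\ge2+\beta$, and let $\mathbf e$ be a top unit eigenvector of $S_t$. Since $S_t$ is positive semidefinite, $D=\mathrm{Id}-S_t$ has norm at least $1+\beta$, and $D\mathbf e=-\|D\|\mathbf e$.

Fix all later perturbations. Take two values of $\xi_t$ that differ by $s\mathbf e$ and both make $t$ settled. Let $d_i$ be the difference between the two resulting values of $w_{t+i}$, so that $d_1=\pm\eta\ell_t^qs\mathbf e$.

For $i\le m$, both points are within $O(m/G)$ of $w_t$ in the coordinates $(\zeta,v)$, and both offsets are within $m^{-2}$ of $(-1)^iu_t$. On the segment joining the points, $\zeta$ differs from linear interpolation by $O(m^2/G^2)$. Hence $u=(-1)^iu_t+O(m^{-2})$ and $h=h_t+O(m/G)$ on the whole segment.

Since $\nabla^2\Phi$ is even and Lipschitz, (9) gives $\eta\nabla^2\ell=S_t+O(m^{-2})$ there. The perturbation term in (4) has Lipschitz constant $O(G^{-2})$. Thus $d_{i+1}=(D+O(m^{-2}))d_i$, and expanding the product gives
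$$\|d_m-D^{m-1}d_1\|\le\big((1+O(m^{-2}))^m-1\big)\|D\|^{m-1}\|d_1\|\le\tfrac12\|D^{m-1}d_1\|.$$
Therefore $\|d_m\|\ge\frac12(1+\beta)^{m-1}\eta\ell_t^q|s|$.

On the other hand, $\|d_m\|=O(m\|\theta\|/G)\le1$, and $\eta=\kappa\|\theta\|^2/G\ge1/G$. It follows that
$$|s|=O\big(G^{q+1}(1+\beta)^{-m}\big)=o(G^{-3}).$$
So the values of $\xi_t$ that make $t$ bad meet each line parallel to $\mathbf e$ in a set of diameter $o(G^{-3})$. Fubini's theorem proves the claim.

*A union bound.* For $T\le t<T_*$, Step 4 gives $\sum_{s<t}\ell_s\le Z_t/\eta=O(G_t)$. Since $\ell\asymp1/G$, only $O(x^2)$ of these times have $G_t\in[x,2x]$. Hence on every realisation
$$\sum_{T\le t<T_*}G_t^{-3}=O(R^{-2}).$$
Both $T$ and $T_*$ are stopping times, so the expected number of bad times in $[T,T_*)$ is at most $1/R$. From now on we work on the event that there are none.

*The bound on $Y$.* Suppose that $Y_t\ge2K_0$ and $t+m^7\le T_*$. Then $\kappa_t\ge k_0$, so $t\ge T$, and $Y\ge K_0$ throughout the next $m^7$ steps. At each settled time among them we have $\|S\|\le3$, so Lemma 4.3(b) gives $X\le-\chi_\infty\mu(\Gamma)/2$. By (10), (12) and (19),
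$$\log Y_{t+m^7}-\log Y_t\le\frac{\eta m^7}{G_t}\Big(-\frac{\chi_\infty\mu(\Gamma)}2+o(1)\Big)<0 .$$
Divide time into single steps, taken when $Y<2K_0$, and windows of this kind, taken otherwise. Within a step or a window, $Y$ changes by a factor $1+o(1)$. By induction, $Y\le(1+o(1))\max(Y_0,2K_0)<K_1$ up to and including $T_*$.

All the inequalities of (8) would thus hold at a finite $T_*$. Hence $T_*=\infty$.

**Step 7: the rates.** Part 1 of the theorem is (9).

Before $T$, (15) shows that $Ge^{-\eta V/2}$ increases by an amount $\asymp\eta$ per step, so $G_t\asymp\gamma+\eta t$. It also shows that $\kappa e^{-\eta V/2}$ increases. This proves part 2. Since $\sum_t\eta/(\gamma+\eta t)$ diverges, (15) forces $T<\infty$.

For $t\ge T$ we have $\kappa\asymp1$, so $\lambda\asymp1/\eta$. Summing (11) over the layers and using (14) gives
$$\Delta\big(\|\theta\|^2-2(L-1)v-\eta V\big)=2\eta\ell\,(1+O(1/G)). \tag{20}$$
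Since $\kappa\asymp\eta e^v\|\theta\|^{L-2}$, Step 4 gives $|v_t-v_T|=O(\log\|\theta_t\|)$. Summing (20), we obtain
$$G_t\asymp\frac{\|\theta_t\|^2}\eta\asymp F_t:=\frac{\|\theta_T\|^2}\eta+2\sum_{T\le s<t}\ell_s .$$
Therefore $\Delta F\asymp1/F$. As $F\ge1$, this gives $\Delta(F^2)\asymp1$ and $F_t^2\asymp F_T^2+t-T$. This proves part 3.

Now fix $\eta$ and let $t\to\infty$, so that $G_t$ and $\|\theta_t\|$ tend to infinity. Summing (20) gives (5). By (19), the settled times have density one. At those times, (9) gives $\eta\lambda\le2+\beta+O(G^{-1/2})$.

Finally, (10) and (12) give $\Delta G=\eta X+o(1)$. Since $G_t=O(\sqrt t)$, the time average of $X(u_t)$ tends to zero. The function $X$ is continuous and bounded, with $X(0)>0$. So $\|u_t\|$ is bounded away from zero on a set of settled times of positive lower density.

At those times $\|\nabla_\zeta\ell_t\|\asymp1$, and $\nabla_\zeta\ell_{t+1}=-\nabla_\zeta\ell_t+o(1)$ because $\nabla\Phi$ is odd. Each weight changes by a factor $1+o(1)$, and $\partial_v\ell=O(1/G)=o(1/\|\theta\|)$. Hence $\|\nabla\ell_{t+1}+\nabla\ell_t\|=o(\|\nabla\ell_t\|)$, which completes part 4. ∎

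### A.5 Proof of Theorem 5.1

Run (4) with $\xi_t=0$ and $\eta$ small. Before time $T$ we have $Y\le k_0b_1\le K_0$. Steps 1 to 5 therefore keep the iterates in $\mathcal R$ until $T$, without using Step 6, and (15) gives $G_t\asymp\gamma+\eta t$.

Fix $\tau$. For $\eta t\le\tau$ we have $\kappa_t=O(\eta(\gamma+\tau))$, so $\eta T>\tau$ when $\eta$ is small. These iterates lie in a compact set that is independent of $\eta$, and $\nabla\ell$ is locally Lipschitz near that set by Theorem 4.1. As $\eta\to0$, the Euler scheme thus converges to the unique gradient flow on $[0,\tau]$.

The bounds on $G$, $u$, $b$ and $\|\theta\|$ pass to the limit. As in (9), they give $\ell^{-1}\asymp J\asymp\gamma+\tau$ and $\lambda\asymp J/\|\theta\|^2$.

By (2), the flow conserves $\|\theta\|^2-2Lv$. Also $v=\log G-L\log\|\theta\|+O(1)$. For a fixed initialisation, it follows that
$$\|\theta\|^2+2L^2\log\|\theta\|=2L\log\tau+O(1)\qquad(\tau\to\infty),$$
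and hence $\|\theta\|^2\sim2L\log\tau$. ∎
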